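\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\Delta_T^{\mathrm{gap}}}
\newcommand{\base}{\Delta_T^{\mathrm{base}}}
\newcommand{\mv}{\Delta_T^{\mathrm{mv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Hidden-Target Learning without the Queue:\\
A Short Proof of Optimal Regret for Online Inventory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
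In online inventory optimization (OIO), a learner picks stock levels from a convex set but cannot pick less than it already holds. Pineci and Xu recently showed that projecting the target of an ordinary online learner onto the feasible levels reduces OIO to online convex optimization with a switching cost. This gives regret $\widetilde O(\sqrt{T/\mu})$, optimal up to logarithms, where $\mu$ is the probability of a demand shock common to all products. Their proof derives a geometric Lindley recursion for the distance from the target to the feasible set and then analyzes the excursions of that queue.

We prove the reduction at full strength in a few lines, with neither the recursion nor the excursions. The proof looks back to the last round in which the target was played, and observes that this round must be recent. It needs no convexity to bound the distance, and it shows that the projection can be replaced by a feasibility test. We include complete proofs of the resulting regret bound and of the lower bound, and a separate short argument that removes the logarithmic factor between them.
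\end{abstract}

\section{Introduction}
\label{sec:intro}

Periodic-review inventory control asks a manager to set the stock of several products, period after period, before demand is known. When the demand law is unknown as well, it is natural to adjust the stock levels by gradient steps. The obstacle is that the two directions of adjustment are not alike. An order raises stock at once, while lowering it means waiting for customers.

\citet{hihat2023} captured this obstacle in the online inventory optimization (OIO) model, which allows adversarial convex losses and any bounded convex capacity set. They assume uniformly probably positive demand (UPPD): in each round, with conditional probability at least $\mu$, every product sees demand at least $\rho$. Their algorithm MaxCOSD has regret $\widetilde O(\sqrt T/\mu)$.

\citet{pineci2026} improved this to $\widetilde O(\sqrt{T/\mu})$ and proved an $\Omega(\sqrt{T/\mu})$ lower bound. They study the \emph{hidden-target} method, in which a base learner proposes a target $z_t$ without regard to current stock, and the nearest feasible level $y_t$ is played. Their main theorem bounds the sum of the gaps $q_t=\norm{z_t-y_t}$ by a multiple of the distance travelled by the target. All of their regret upper bounds are derived from it. Its proof rests on the Lindley recursion
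\begin{equation}
\label{eq:lindley}
q_{t+1}\le\bigl[q_t+\norm{z_{t+1}-z_t}-d_t^{\min}\bigr]^+,
\end{equation}
where $d_t^{\min}$ is the smallest demand for any product. They obtain \eqref{eq:lindley} by using convexity to construct a feasible point between $y_t$ and $z_{t+1}$. They then partition the horizon into excursions of the queue and bound each excursion.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lll}
\toprule
 & \citet{pineci2026} & This paper\\
\midrule
One-step estimate & Lindley recursion \eqref{eq:lindley} & triangle inequality\\
Auxiliary feasible point & built by interpolation & none\\
Summation over time & partition into excursions & one bound valid in every round\\
Convexity in the gap bound & used & not used\\
Implementation & nearest-point projection & projection or feasibility test\\
Coefficient of target movement & $B_\delta$ & $B_\delta-1$\\
\bottomrule
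\end{tabular}
\caption{The two proofs of the hidden-target reduction. Here $B_\delta=\lceil\mu^{-1}\log(T/\delta)\rceil$.}
\label{tab:comparison}
\end{table}

\subsection{Our contributions}

The geometric work behind \eqref{eq:lindley} measures how much closer one can get to a target that is still out of reach. We show that the theorem does not depend on such partial progress. It is enough to play the target when it is feasible, and otherwise to do no worse than standing still. The target is then played exactly at least once in every $B_\delta$ rounds, with high probability, so each gap is at most the length of the target's last $B_\delta-1$ moves. Adding these bounds proves the theorem. Table~\ref{tab:comparison} compares the two arguments. Our results are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:reduction} contains the hidden-target reduction \citep[Theorem~3.5]{pineci2026}, for every admissible norm, adaptive environment and comparator sequence. It also covers a rule that never projects onto the feasible set, and for which \eqref{eq:lindley} is false. Appendix~\ref{app:reduction} is the entire proof.
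\item Theorems~\ref{thm:ogd} and~\ref{thm:lower} contain their upper and lower regret bounds (their Theorems~4.1 and~4.2), with better constants. The first follows from the reduction in the usual way. The second uses their instance with a shorter calculation.
\item Theorem~\ref{thm:logfree} is a supplement, independent of the reduction. It removes the factor $\sqrt{\log T}$ from the expected regret, so that the dependence on $T$ and $\mu$ is tight up to a constant.
\end{enumerate}

\subsection{Relation to prior work}

\paragraph{Online convex optimization.}
We use the standard analysis of online gradient descent (OGD) due to \citet{zinkevich2003}. Charging the cost of a stale iterate to the last few steps of a slowly moving learner is familiar from learning with delays \citep{langford2009,quanrud2015}. Our summation is of that kind: it treats carryover as a delay of fewer than $B_\delta$ rounds.

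\paragraph{Stochastic inventory learning.}
Hidden targets, and the use of a queue to bound the cost of missing them, go back to \citet{huh2009} for one product. \citet{shi2016} extended the approach to several products sharing a linear capacity constraint.

\paragraph{Online inventory optimization.}
\citet{ichikawa2026} connected hidden-target projection to switching costs under a linear constraint. The closest work is \citet{pineci2026}, and theirs is the only earlier proof of the general reduction that we know of. The statement, the movement condition, the union bound over windows and the lower-bound instance are taken from that paper. So is the observation that one shock erases a gap built up over a single window, which they deduce from \eqref{eq:lindley}. The fact that a move shorter than the common demand is feasible is their Lemma~3.2, and its Euclidean form goes back to \citet{hihat2023}. Keeping the old level until a candidate becomes feasible is also the update test of MaxCOSD, although that algorithm generates its candidates differently. Our contribution is the direct argument that makes the queue unnecessary. None of these results is invoked without proof.

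\subsection{Notation and organization}

We write $[m]=\{1,\dots,m\}$. The order $\succeq$ and the positive part $(\cdot)^+$ act on each coordinate. A norm on $\R^n$ is \emph{admissible} if $\norm{v}_\infty\le\norm{v}$ for all $v$, and $\norm{\cdot}_*$ is its dual. There is a filtration $(\F_t)_{t\ge0}$ for which the learner's choices in round $t$ are $\F_{t-1}$-measurable and the environment's responses are $\F_t$-measurable. The notation $\widetilde O$ hides logarithmic factors.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:reduction} presents the reduction, and Section~\ref{sec:guarantees} gives the regret bounds. The proofs are in the appendices.

\section{Model and hidden-target rules}
\label{sec:model}

\subsection{The OIO model}

Let $\Y\subseteq\R_+^n$ be the capacity set, and let the initial stock be $x_1=0$. Each round $t\in[T]$ has three steps.
\begin{enumerate}
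\item The learner sees $x_t$ and picks a level $y_t$ in $J_t:=\{y\in\Y: y\succeq x_t\}$.
\item Knowing $y_t$, the environment picks a demand $d_t\in\R_+^n$, a loss $\ell_t:\Y\to\R$, and a new stock $x_{t+1}\in\R_+^n$ with
\begin{equation}
\label{eq:dynamics}
x_{t+1}\preceq(y_t-d_t)^+.
\end{equation}
\item The learner pays $\ell_t(y_t)$ and receives a subgradient $g_t\in\partial\ell_t(y_t)$.
\end{enumerate}

\begin{assumption}[Convexity and boundedness]
\label{ass:convex}
An admissible norm $\norm{\cdot}$ is fixed. The set $\Y$ is nonempty, compact and convex, with diameter $D$ in this norm. The losses are convex, and $\norm{g_t}_*\le G$ for all $t$.
\end{assumption}

The regret against $u_{1:T}\in\Y^T$ is $R_T(u_{1:T}):=\sum_{t=1}^T(\ell_t(y_t)-\ell_t(u_t))$. For a constant sequence we write $R_T(u)$.

\subsection{Hidden targets and tracking rules}

A base learner chooses a target $z_t\in\Y$ from the past subgradients. Since $J_1=\Y$, the first target is always feasible. Following \citet{pineci2026}, set
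\[
\base(u_{1:T}):=\sum_{t=1}^T\ip{g_t}{z_t-u_t},\qquad
\gap:=\sum_{t=1}^T\norm{z_t-y_t},\qquad
\mv:=\sum_{t=1}^{T-1}a_t,
\]
where $a_t:=\norm{z_{t+1}-z_t}$ is the length of the $t$th move. We need only two properties of the way $y_t$ is obtained from $z_t$.

\begin{definition}[Tracking rule]
\label{def:tracking}
A rule for choosing $y_t\in J_t$ is a \emph{tracking rule} if
\begin{enumerate}[label=(\alph*),nosep]
\item $y_t=z_t$ whenever $z_t\in J_t$, and
\item $\norm{z_t-y_t}\le\norm{z_t-y_{t-1}}$ for every $t\ge2$.
\end{enumerate}
\end{definition}

By \eqref{eq:dynamics} we have $x_t\preceq y_{t-1}$, so $y_{t-1}\in J_t$. Hence \emph{hidden-target projection}, which plays any point of $J_t$ nearest to $z_t$ in the norm $\norm{\cdot}$, is a tracking rule. So is the \emph{hold rule}, which plays $z_t$ if $z_t\succeq x_t$ and repeats $y_{t-1}$ otherwise.

\section{The reduction by looking back}
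\label{sec:reduction}

The two hypotheses are those of \citet{pineci2026}. Write $d_t^{\min}:=\min_i d_{t,i}$.

\begin{assumption}[UPPD]
\label{ass:uppd}
For some $\mu\in(0,1]$ and $\rho>0$, every round $t$ satisfies $\mathbb P(d_t^{\min}\ge\rho\mid\F_{t-1})\ge\mu$ almost surely.
\end{assumption}

We call round $t$ a \emph{shock} if $d_t^{\min}\ge\rho$. Fix $\delta\in(0,1)$ and let $B_\delta:=\lceil\mu^{-1}\log(T/\delta)\rceil$.

\begin{assumption}[Windowed movement]
\label{ass:move}
The targets satisfy $a_s+\dots+a_{s+B_\delta-1}\le\rho$ whenever $1\le s\le T-B_\delta$.
\end{assumption}

\begin{theorem}[Hidden-target reduction]
\label{thm:reduction}
Let Assumptions~\ref{ass:convex}, \ref{ass:uppd} and~\ref{ass:move} hold, and let $y_t$ be chosen by hidden-target projection or by any other tracking rule. With probability at least $1-\delta$,
\begin{equation}
\label{eq:gap}
\gap\le(B_\delta-1)\mv
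\end{equation}
and, for all $u_{1:T}\in\Y^T$ at once,
\begin{equation}
\label{eq:regret}
R_T(u_{1:T})\le\base(u_{1:T})+G(B_\delta-1)\mv.
\end{equation}
In particular, $\base(u_{1:T})$ may be replaced by any regret bound for the base learner. Inequality \eqref{eq:gap} does not require $\Y$ to be convex.
\end{theorem}

\noindent\textbf{Proof idea.}
From round $t$, look back to the last round $s$ with $y_s=z_s$. By (b), the gap is at most the distance the target has travelled since then. For $B_\delta$ moves this distance is at most $\rho$, so a shock during those moves would make the target feasible, and by (a) it would be played. If every $B_\delta$ consecutive rounds contain a shock, it follows that $t-s<B_\delta$. Each move is therefore charged to fewer than $B_\delta$ rounds.

\paragraph{Relation to the queue reduction.}
The theorem covers cases in which \eqref{eq:lindley} fails. Take $\Y=[0,2]$, $\rho=2$, equality in \eqref{eq:dynamics}, and independent demands uniform on $\{1,2\}$. Let $z_1=2$ and $z_t=0$ for $t\ge2$. Assumptions~\ref{ass:uppd} and~\ref{ass:move} hold with $\mu=1/2$. If $d_1=1$, the hold rule plays $y_2=2$, so $q_2=2$, while the right side of \eqref{eq:lindley} is $1$. The same happens for exact projection on the nonconvex set $\{0,2\}$.

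\section{Optimal guarantees}
\label{sec:guarantees}

In this section the norm is Euclidean and $D,G>0$. The base learner is OGD with a parameter $\gamma>0$, started at any $z_1\in\Y$:
\begin{equation}
\label{eq:ogd}
z_{t+1}=\operatorname{Proj}_{\Y}(z_t-\eta_tg_t),\qquad \eta_t=\frac{\gamma D}{G\sqrt t}.
\end{equation}

\subsection{Convex losses: upper and lower bounds}

\begin{theorem}[OGD targets under UPPD]
\label{thm:ogd}
Let Assumptions~\ref{ass:convex} and~\ref{ass:uppd} hold. Run \eqref{eq:ogd} with $0<\gamma\le\rho/(2D\sqrt{B_\delta})$ and any tracking rule. With probability at least $1-\delta$,
\[
\sup_{u\in\Y}R_T(u)\le DG\Bigl(\frac1{2\gamma}+(2B_\delta-1)\gamma\Bigr)\sqrt T.
\]
For $\gamma=\rho/(2D\sqrt{B_\delta})$, the right side is at most $DG(D/\rho+\rho/D)\sqrt{B_\delta T}$. With this $\gamma$, $T\ge2$ and $\delta=1/T$, the expected regret is at most $DG(D/\rho+\rho/D)\sqrt{B_{1/T}T}+DG$.
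\end{theorem}

In particular, the hold rule attains the rate $\widetilde O(\sqrt{T/\mu})$ with $n$ comparisons per round in place of a projection onto $J_t$. The strongly convex, dynamic and mirror-descent bounds of \citet{pineci2026} use the inventory dynamics only through the reduction. Theorem~\ref{thm:reduction} can be substituted in those derivations, which we do not repeat.

\begin{theorem}[Lower bound under UPPD]
\label{thm:lower}
Let $\mu\in(0,1]$, $T\ge1/\mu$ and $\Y=\{y\in\R_+^2:y_1+y_2=1\}$. There is an environment that satisfies UPPD with parameters $\mu$ and $\rho=1$, has $G=1$, and uses only the losses $y\mapsto y_1$ and $y\mapsto y_2$, against which every randomized algorithm has
\[
\E\Bigl[\sup_{u\in\Y}R_T(u)\Bigr]\ge\frac1{2\sqrt6}\sqrt{\frac T\mu}.
\]
\end{theorem}

\noindent\textbf{Proof idea.}
No point of the segment dominates another, so the learner can move only after a shock. The environment redraws the loss at exactly those times. The learner then pays $T/2$ on average, while the better endpoint gains from a random walk with about $\mu T$ steps of length about $1/\mu$.

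\subsection{Removing the logarithm}

Partial progress toward the target is not needed for Theorem~\ref{thm:reduction}, but it can be used to sharpen the rate. Under projection, every shock removes a fixed fraction of the gap. This estimate telescopes, with no windows and no movement condition.

\begin{theorem}[Regret without $\log T$]
\label{thm:logfree}
Let Assumptions~\ref{ass:convex} and~\ref{ass:uppd} hold, and put $\theta:=\min\{1,\rho/D\}$. Run \eqref{eq:ogd} with $\gamma=\frac12\sqrt{\theta\mu}$ and hidden-target projection. Then
\[
\E\Bigl[\sup_{u\in\Y}R_T(u)\Bigr]\le\frac52DG\sqrt{\frac T{\theta\mu}},
\]
and for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{u\in\Y}R_T(u)\le\frac72DG\sqrt{\frac T{\theta\mu}}+\frac{2DG}{\mu}\log\frac1\delta.
\]
\end{theorem}

In the setting of Theorem~\ref{thm:lower} we have $D=\sqrt2$ and $\theta=1/\sqrt2$. The minimax expected regret there is thus $\Theta(\sqrt{T/\mu})$ for all $T\ge1/\mu$.

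\section{Conclusion}

The hidden-target reduction holds because a slowly moving target is reached often, and between visits the played level is no farther from it than the target has travelled. The shape of the capacity set plays no part in this. The argument does rely on shocks that reach all products in the same round, and we leave open what can be proved on general convex sets when products sell in different rounds.

\appendix

\section{Omitted proof from Section~\ref{sec:reduction}}
\label{app:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Write $B=B_\delta$. By UPPD and successive conditioning, a given run of $B$ rounds has no shock with probability at most $(1-\mu)^B\le e^{-\mu B}\le\delta/T$. So with probability at least $1-\delta$, every $B$ consecutive rounds in $[T]$ contain a shock. We work on this event.

Fix $t\in[T]$, and let $s\le t$ be the last round with $y_s=z_s$. It exists because $y_1=z_1$. Property (b) and the triangle inequality give $\norm{z_{r+1}-y_{r+1}}\le\norm{z_{r+1}-y_r}\le a_r+\norm{z_r-y_r}$. Iterating from $r=s$,
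\begin{equation}
\label{eq:lookback}
\norm{z_{r+1}-y_{r+1}}\le\norm{z_{r+1}-y_r}\le a_s+\dots+a_r\qquad(s\le r<t).
\end{equation}

Suppose $t\ge s+B$, and pick a shock $r$ with $s\le r<s+B$. Admissibility, \eqref{eq:lookback} and Assumption~\ref{ass:move} give $\norm{z_{r+1}-y_r}_\infty\le\rho\le d_r^{\min}$. As $z_{r+1}$ is nonnegative, this means $z_{r+1}\succeq(y_r-d_r)^+\succeq x_{r+1}$. By (a), $y_{r+1}=z_{r+1}$ with $s<r+1\le t$, contrary to the choice of $s$.

Hence $s>t-B$, and \eqref{eq:lookback} with $r=t-1$ gives
\[
\norm{z_t-y_t}\le\sum_{k=1}^{B-1}a_{t-k},
\]
where $a_r:=0$ for $r\le0$. (If $s=t$, the left side is zero.) Summing over $t$ proves \eqref{eq:gap}. Then \eqref{eq:regret} follows by summing
\begin{equation}
\label{eq:linearize}
\ell_t(y_t)-\ell_t(u_t)\le\ip{g_t}{y_t-u_t}\le\ip{g_t}{z_t-u_t}+G\norm{z_t-y_t},
\end{equation}
which holds because $g_t$ is a subgradient at $y_t$ of dual norm at most $G$.
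\end{proof}

\section{Omitted proofs from Section~\ref{sec:guarantees}}

\subsection{Proof of Theorem~\ref{thm:ogd}}

\begin{proof}
Euclidean projection onto $\Y$ is nonexpansive, so $a_t\le\eta_tG=\gamma D/\sqrt t$. Any $k$ consecutive moves therefore have total length at most $2\gamma D\sqrt k$. With $k=B_\delta$ this verifies Assumption~\ref{ass:move}.

Fix $u\in\Y$ and let $e_t=\norm{z_t-u}^2\in[0,D^2]$. Nonexpansiveness also gives
\[
\ip{g_t}{z_t-u}\le\frac{e_t-e_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2.
\]
Since $1/\eta_t$ increases, summation by parts bounds the sum of the first terms by $D^2/(2\eta_T)$. Thus, for every $\gamma>0$,
\begin{equation}
\label{eq:ogdbounds}
\base(u)\le DG\Bigl(\frac1{2\gamma}+\gamma\Bigr)\sqrt T,\qquad \mv\le2\gamma D\sqrt T.
\end{equation}
Substituting in \eqref{eq:regret} proves the first claim. For $\gamma=\rho/(2D\sqrt{B_\delta})$ we have $1/(2\gamma)=(D/\rho)\sqrt{B_\delta}$ and $2B_\delta\gamma=(\rho/D)\sqrt{B_\delta}$, which proves the second. Finally, $R_T(u)\le\sum_t\ip{g_t}{y_t-u}\le DGT$ always, so a failure event of probability at most $1/T$ adds at most $DG$ to the expectation.
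\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The instance is that of \citet{pineci2026}. The moment comparison is the classical fourth-moment proof of Khintchine's inequality.

\begin{proof}
Let $\xi_t$ be Bernoulli$(\mu)$ variables and $\varepsilon_t$ uniform signs, all independent of one another and of the learner's random seed. Let $\F_t$ be generated by the seed and $(\xi_s,\varepsilon_s)_{s\le t}$. Put $\sigma_1=\varepsilon_1$, and let $\sigma_{t+1}$ equal $\varepsilon_{t+1}$ if $\xi_t=1$ and $\sigma_t$ otherwise. Define
\[
d_t=(\xi_t,\xi_t),\qquad x_{t+1}=(y_t-d_t)^+,\qquad \ell_t(y)=\tfrac12\bigl(1+\sigma_t(y_2-y_1)\bigr).
\]
On $\Y$ this loss equals $y_1$ or $y_2$, and the feedback is the corresponding unit vector. UPPD holds with $\rho=1$.

Let $b_t=\sigma_t(y_{t,2}-y_{t,1})$, which is independent of $\xi_t$. If $\xi_t=0$, then $y_{t+1}\succeq y_t$ and both have coordinate sum $1$, so $y_{t+1}=y_t$ and $b_{t+1}=b_t$. If $\xi_t=1$, then $\sigma_{t+1}=\varepsilon_{t+1}$, which is independent of $(\xi_t,y_{t+1})$. Hence $\E b_{t+1}=(1-\mu)\E b_t$. Since $\E b_1=0$, the learner's expected total loss is $T/2$. The best fixed point loses $(T-|S|)/2$, where $S=\sum_{t=1}^T\sigma_t$. So the expected regret is $\E|S|/2$.

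Condition on $\xi=(\xi_t)$, and write $\E_\xi$ for the conditional expectation. Then $S$ is a sum of $K=1+\sum_{t<T}\xi_t$ independent signs with weights $L_1,\dots,L_K$ that add up to $T$. With $V=\sum_jL_j^2\ge T^2/K$, we have $\E_\xi S^2=V$ and $\E_\xi S^4=3V^2-2\sum_jL_j^4\le3V^2$. H\"older's inequality $(\E_\xi S^2)^3\le(\E_\xi|S|)^2\,\E_\xi S^4$ gives $\E_\xi|S|\ge\sqrt{V/3}\ge T/\sqrt{3K}$. By Jensen's inequality and $\E K\le1+\mu T\le2\mu T$,
\[
\E|S|\ge\frac T{\sqrt{3\,\E K}}\ge\sqrt{\frac T{6\mu}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logfree}}

The point $w$ below is a variant of the interpolation point of \citet{pineci2026}. It covers a fixed fraction of the gap, where theirs covers a distance equal to the common demand.

\begin{proof}
Let $q_t=\norm{z_t-y_t}\le D$, and let $\xi_t$ be the indicator that round $t$ is a shock. For $t<T$, the point $w=y_t+\theta\xi_t(z_t-y_t)$ lies in $\Y$ and satisfies $\norm{w-y_t}_\infty\le\rho\xi_t\le d_t^{\min}$. So $w\succeq(y_t-d_t)^+\succeq x_{t+1}$, that is, $w\in J_{t+1}$. Since $y_{t+1}$ is a nearest point,
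\[
q_{t+1}\le\norm{z_{t+1}-w}\le a_t+(1-\theta\xi_t)q_t.
\]
Sum over $t<T$, and use $q_1=0$ and $\theta\xi_Tq_T\le q_T$. Together with \eqref{eq:ogdbounds}, this gives
\begin{equation}
\label{eq:telescope}
\sum_{t=1}^T\xi_tq_t\le\frac{\mv}{\theta}\le\mu A,\qquad\text{where }A:=D\sqrt{\frac T{\theta\mu}}.
\end{equation}
By \eqref{eq:linearize} and \eqref{eq:ogdbounds}, $\sup_uR_T(u)\le\frac32GA+G\gap$. Since $q_t$ is $\F_{t-1}$-measurable, $\E[\xi_tq_t]\ge\mu\,\E q_t$. Thus \eqref{eq:telescope} yields $\E\gap\le A$, which proves the first bound.

For the second, let $v_t=q_t/D\in[0,1]$. Since $1-e^{-v}\ge v/2$ on $[0,1]$,
\[
\E[e^{-\xi_tv_t}\mid\F_{t-1}]\le1-\mu(1-e^{-v_t})\le e^{-\mu v_t/2}.
\]
Successive conditioning gives $\E\exp\bigl(\sum_t(\mu/2-\xi_t)v_t\bigr)\le1$. By Markov's inequality, with probability at least $1-\delta$ we have $\frac\mu2\gap\le\sum_t\xi_tq_t+D\log(1/\delta)$. On that event \eqref{eq:telescope} gives $\gap\le2A+(2D/\mu)\log(1/\delta)$, as required.
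\end{proof}

\end{document}
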